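\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\THB}{\operatorname{TH}}
\newcommand{\cl}{\operatorname{cl}}

\title{Sharp Bounds Between the Theta Bodies of an Ideal\\ and of Its Real Radical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gouveia and Thomas proved that for every real polynomial ideal $I$ there is a function $\Psi$ such that the theta body of $I$ of level $\Psi(k)$ lies in the $k$-th theta body of the real radical of $I$. With the degree bounds of Lombardi, Perrucci and Roy, their $\Psi$ is triply exponential in a power of $k$. We determine the true worst-case growth. One can always take $\Psi(k)=2mk+c$, where $m$ is the Real Nullstellensatz exponent of $I$ and $c$ depends only on $I$. For every $m$ there is a two-dimensional example whose smallest $\Psi$ is exactly $2mk$ for all $k\ge2$. If the real variety is compact, is a curve, or has smooth complexification, then $\Psi(k)=k+c$ suffices. If $I$ has no real zeros at infinity, the two hierarchies eventually coincide. The moment relaxations of any ideal eventually lag by at most one level, and this is also optimal.
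\end{abstract}

\section{Introduction}

Semidefinite relaxations of the convex hull of an algebraic set are built from equations for the set, and different equations give relaxations of different quality. The best choice is the ideal of all polynomials that vanish on the set, but this ideal is hard to compute. In this article we determine how many levels of the relaxation can be lost by working with other equations.

Let $\RR[\xx]=\RR[x_1,\dots,x_n]$, and let $\RR[\xx]_k$ be its subspace of polynomials of degree at most $k$. Given an ideal $I\subseteq\RR[\xx]$ and an integer $k\ge1$, a polynomial is \emph{$k$-sos modulo $I$} if it is congruent modulo $I$ to a sum of squares of elements of $\RR[\xx]_k$. We write $\Sigma_k(I)$ for the set of these polynomials and $\Sigma(I)$ for $\bigcup_k\Sigma_k(I)$. The \emph{$k$-th theta body} of $I$ is
$$\THB_k(I)=\{\pp\in\RR^n : l(\pp)\ge0\text{ for all } l\in\RR[\xx]_1\cap\Sigma_k(I)\}.$$
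These sets were introduced by Gouveia, Parrilo and Thomas \cite{GPT}, following a question of Lov\'asz. They form a decreasing sequence of closed convex sets containing the real variety $\V_\RR(I)$. Throughout, $J=\sqrt[\RR]{I}$ is the \emph{real radical} of $I$, the set of all $h$ such that $-h^{2e}\in\Sigma(I)$ for some $e\geq 1$. By the Real Nullstellensatz it is the vanishing ideal of $\V_\RR(I)$. The \emph{exponent} of $I$ is the least $m\ge1$ such that $-h^{2m}\in\Sigma(I)$ for all $h\in J$. It is finite by Lemma~\ref{lem:support} below.

Since $I\subseteq J$, we have $\THB_k(J)\subseteq\THB_k(I)$. Gouveia and Thomas \cite[Theorem 5]{GT} proved a converse: there is a function $\Psi$, depending on $I$, with
\begin{equation}\label{eq:psi}
\THB_{\Psi(k)}(I)\subseteq\THB_k(J)\quad\text{for all }k.
\end{equation}
They deduced that finite convergence of the hierarchy depends only on $J$. Their function is $\Psi(k)=(8k+1)\Gamma(2k)$, where $\Gamma(d)$ is a degree bound in the Real Nullstellensatz for elements of $J$ of degree $d$, and they point out that it may be far larger than needed. With the later bounds of Lombardi, Perrucci and Roy \cite[Theorem 1.4.3]{LPR}, it is triply exponential in a power of $k$ for fixed $I$. Nie \cite{Nie} proved an analogous invariance of finite convergence for Lasserre's hierarchy, and Baldi and Mourrain \cite{BM1,BM2} showed that moment relaxations of high enough order detect the real radical. These results are qualitative. We know of no earlier linear upper bound on $\Psi$ for general ideals, and of no lower bound on its growth beyond the trivial one.

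The upper bounds are in Section~\ref{sec:upper}. With $c$ denoting a constant that depends only on $I$, we show that \eqref{eq:psi} holds with
\begin{itemize}
\item $\Psi(k)=2mk+c$ for every ideal of exponent $m$ (Theorem~\ref{thm:general});
\item $\Psi(k)=k+c$ if $\V_\RR(I)$ is compact (Theorem~\ref{thm:compact}), if it has dimension at most one, or if the complex variety $\V_\CC(J)$ is smooth (Theorem~\ref{thm:smooth});
\item $\Psi(k)=\max\{k,c\}$ if $I$ has no real zeros at infinity (Theorem~\ref{thm:moment}).
\end{itemize}
Theorem~\ref{thm:moment} also shows that $\max\{k,c\}+1$ works for every ideal when theta bodies are replaced by moment relaxations.

In Section~\ref{sec:lower} we prove that the factor $2m$ is optimal. We construct an irreducible surface, and for each $m$ an ideal $I_m$ of exponent $m$ defining it, such that for all $k\ge2$
$$\THB_K(I_m)\subseteq\THB_k(J)\quad\Longleftrightarrow\quad K\ge2mk$$
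(Theorem~\ref{thm:surface}). By the upper bounds, any such example must be unbounded, singular, and of dimension at least two. Section~\ref{sec:more} shows that the additive loss for compact curves can be arbitrarily large at every level, and that the loss of one level for moment relaxations does occur. It closes with two applications.

Several ingredients come from earlier work. Adding a small constant to a certificate is the method of \cite{GT}, and the univariate polynomial in Lemma~\ref{lem:eps} is Nie's \cite[Lemma 2.1]{Nie}. His Example 2.3 obtains a linear degree bound for the ideal $\langle x_1^{2d}+\dots+x_n^{2d}\rangle$. The support ideal and the boundedness estimates of Sections~\ref{sec:general} and~\ref{sec:compact} are standard tools \cite{Marshall}. Lemma~\ref{lem:homog} is a homogeneous version of the analysis of kernels of moment matrices in \cite{LLR} and \cite[Theorem 3.3]{BM2}. The univariate example of Section~\ref{sec:univ} is a known variant \cite[Section 5.4]{Schweighofer} of one by Stengle \cite{Stengle}, whose exact relaxation values were found by Henrion \cite{Henrion}. The main new arguments are the proofs of Theorems~\ref{thm:smooth}, \ref{thm:surface} and~\ref{thm:curve}.

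\section{Theta bodies and real radicals}\label{sec:upper}

All our upper bounds for theta bodies use the following observation. If $l+\eps\in\Sigma_K(I)$ for every linear $l\in\Sigma_k(J)$ and every $\eps>0$, then $\THB_K(I)\subseteq\THB_k(J)$. Here and below, linear means of degree at most one.

For an ideal $\mathfrak a$ we write $\mathfrak a_{\le d}=\mathfrak a\cap\RR[\xx]_d$. A \emph{graded basis} of $\mathfrak a$ is a finite set of generators $a_i$ such that each element of $\mathfrak a_{\le d}$ can be written as $\sum p_ia_i$ with $\deg(p_ia_i)\le d$. Any Gr\"obner basis for a total degree ordering is one. The identity $4ab=(a+b)^2-(a-b)^2$ shows that
\begin{equation}\label{eq:pm}
\text{every element of $\RR[\xx]_{2k}$ is a sum of terms $\pm b^2$ with $b\in\RR[\xx]_k$.}
\end{equation}
For a vector $g$ over any commutative ring, $\|g\|^2$ stands for $g\cdot g=\sum g_i^2$.

\subsection{General ideals}\label{sec:general}

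Let $S=\Sigma(I)\cap-\Sigma(I)$ be the \emph{support} of $\Sigma(I)$. Working with $S$ allows us to use the Real Nullstellensatz for finitely many polynomials, instead of once at every level.

\begin{lemma}\label{lem:support}
The set $S$ is an ideal, $I\subseteq S\subseteq J$, and $J^N\subseteq S$ for some $N\ge2$. In particular the exponent of $I$ is finite. There is a constant $c_0$ such that $S_{\le2k}\subseteq\Sigma_{k+c_0}(I)$ for all $k$.
\end{lemma}

\begin{proof}
The set $S$ is an additive group that is stable under multiplication by squares, so it is an ideal by \eqref{eq:pm}. It contains $I$, and its elements vanish on $\V_\RR(I)$. Each of a finite set of generators of $J$ has an even power in $S$, so $J^N\subseteq S$ for large $N$.

Let $s_1,\dots,s_r$ be a graded basis of $S$, and choose $c_0$ with $\pm s_i\in\Sigma_{c_0}(I)$ for all $i$. By \eqref{eq:pm}, an element of $S_{\le 2k}$ is a sum of terms $\pm b^2s_i$ with $b\in\RR[\xx]_k$. Each of these lies in $\Sigma_{k+c_0}(I)$.
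\end{proof}

\begin{lemma}\label{lem:eps}
Let $I$ have exponent $m$. If $h\in J_{\le2k}$ and $\eps>0$, then $h+\eps\in\Sigma_{2mk+c_0}(I)$. If also $h^{2m}\in I$, then $h+\eps\in\Sigma_{2mk}(I)$.
\end{lemma}

\begin{proof}
For large $\gamma>0$ the polynomial $\eps+t+\gamma t^{2m}$ is nonnegative on $\RR$, so it is a sum of squares of polynomials of degree at most $m$ in $t$. Hence $\eps+h+\gamma h^{2m}$ is a sum of squares of elements of $\RR[\xx]_{2mk}$. This proves the second claim. For the first, add $-\gamma h^{2m}$, which lies in $S_{\le4mk}\subseteq\Sigma_{2mk+c_0}(I)$.
\end{proof}

\begin{theorem}\label{thm:general}
For every ideal $I$ of exponent $m$ there is a constant $c$ such that
$$\THB_{2mk+c}(I)\subseteq\THB_k(J)\quad\text{for all }k\ge1.$$
If $h^{2m}\in I$ for all $h\in J$, one can take $c=0$.
\end{theorem}

\begin{proof}
A linear $l\in\Sigma_k(J)$ has the form $\|g\|^2+h$, where $g$ has entries in $\RR[\xx]_k$ and $h\in J_{\le2k}$. Apply Lemma~\ref{lem:eps} to $h$.
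\end{proof}

\subsection{Compact varieties}\label{sec:compact}

On a compact variety every polynomial is bounded, and the bound has a certificate of low degree. It is then enough to apply Lemma~\ref{lem:eps} to generators of $J$.

\begin{theorem}\label{thm:compact}
If $\V_\RR(I)$ is compact, there is a constant $c$ such that $h+\eps\in\Sigma_{k+c}(I)$ for all $k\ge1$, $h\in J_{\le2k}$ and $\eps>0$. In particular $\THB_{k+c}(I)\subseteq\THB_k(J)$ for all $k\ge1$.
\end{theorem}

\begin{proof}
By Schm\"udgen's theorem \cite{Schmudgen}, every polynomial that is positive on the compact set $\V_\RR(I)$ lies in $\Sigma(I)$. Let $h_1,\dots,h_r$ be a graded basis of $J$. Using also Lemma~\ref{lem:eps}, we can fix $R>0$ and $c$ such that $\Sigma_c(I)$ contains every $R-x_j^2$, and every $\delta\pm h_i$ with $\delta>0$.

If $\mu=x_j\mu'$ is a monomial of degree $d\le k$, then
$$R^d-\mu^2=R(R^{d-1}-\mu'^2)+\mu'^2(R-x_j^2),$$
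so $R^d-\mu^2\in\Sigma_{k+c}(I)$ by induction on $d$. For $b=\sum b_\mu\mu\in\RR[\xx]_k$, Lagrange's identity writes $(\sum b_\mu^2)(\sum\mu^2)-b^2$ as a sum of squares of elements of $\RR[\xx]_k$. Therefore $\gamma_b-b^2\in\Sigma_{k+c}(I)$ for some $\gamma_b>0$, and
$$\delta\gamma_b\pm b^2h_i=b^2(\delta\pm h_i)+\delta(\gamma_b-b^2)\in\Sigma_{k+c}(I)\quad\text{for all }\delta>0.$$
By \eqref{eq:pm}, any $h\in J_{\le2k}$ is a sum of such terms $\pm b^2h_i$. Summing and taking $\delta$ small proves the first claim. The second follows as in Theorem~\ref{thm:general}.
\end{proof}

\subsection{Smooth varieties and curves}

So far we have kept the squares in a certificate modulo $J$ and added new ones. We now change the squares themselves. On a smooth variety they can be lifted from $\RR[\xx]/J$ to $\RR[\xx]/S$ by a ring homomorphism, which raises degrees by at most a constant. On a singular curve this lift has poles, and we remove them by an orthogonal transformation of bounded degree.

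\begin{theorem}\label{thm:smooth}
Suppose that $\V_\CC(J)$ is smooth or that $\dim\V_\RR(I)\le1$. Then there is a constant $c$ such that $\THB_{k+c}(I)\subseteq\THB_k(J)$ for all $k\ge1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:compact} we may assume $\V_\RR(I)\ne\emptyset$. Put $A=\RR[\xx]/S$, $B=\RR[\xx]/J$ and $\nn=J/S$, so that $\nn^N=0$. There is a polynomial $\phi$ such that $\phi$ is a nonzerodivisor in $B$, the localization $B_\phi$ is smooth over $\RR$, and $\dim_\RR B/\phi B<\infty$. In the smooth case take $\phi=1$. In the other case $B$ is reduced of dimension at most one. The ideal of its singular locus lies in no minimal prime, so by prime avoidance it contains a $\phi$ outside all minimal primes. Since $\nn$ is nilpotent, $A/\phi^jA$ is also finite dimensional for every $j$.

Let $\bar A$, $\bar\nn$ and $\bar A_d$ be the images of $A$, $\nn$ and $\RR[\xx]_d$ in $A_\phi$. Fix $\eps>0$ and a linear $l\equiv\|g\|^2 \bmod J$, where $g$ has entries in $\RR[\xx]_k$. The constants $e,M,c_1,c_2,\dots$ below do not depend on $k$, $l$, $\eps$, $g$, or the length of $g$.

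\emph{Step 1: two certificates.} We use the infinitesimal lifting property of smooth algebras \cite[Tag 00TN]{Stacks}: a surjection of $\RR$-algebras with nilpotent kernel and smooth target has a section that is an $\RR$-algebra homomorphism. Applied to $A_\phi\to B_\phi$, it gives a homomorphism $\rho:\RR[\xx]\to A_\phi$ with $\rho(J)=0$ and $\rho(x_i)=x_i+\nu_i$, where $\nu_i\in\nn A_\phi$. By Taylor's formula,
$$\rho(p)=p+\sum_{0<|\alpha|<N}\frac{\partial^\alpha p}{\alpha!}\,\nu^\alpha .$$
Hence there are $e$ and $c_1$ such that, for all $d$ and all $p\in\RR[\xx]_d$,
\begin{equation}\label{eq:rho}
\phi^e(\rho(p)-p)\in\bar\nn,\qquad \phi^e\rho(p)\in\bar A_{d+c_1}.
\end{equation}
For $a\in\nn A_\phi$ let $r(a)=\sqrt\eps\sum_{j<N}\binom{1/2}{j}(a/\eps)^j$, so that $r(a)^2=\eps+a$. Consider the column vectors
$$G=\bigl(\rho(g),\ r(l-\rho(l))\bigr),\qquad G'=\bigl(g,\ r(l-\|g\|^2)\bigr).$$
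Since $\|\rho(g)\|^2=\rho(l)$, we have $\|G\|^2=\|G'\|^2=l+\eps$ in $A_\phi$. The vector $G$ has low degree but may have poles. The vector $G'$ has entries in $\bar A$ but may have high degree.

\emph{Step 2: a rotation taking $G$ to $G'$.} Let $D=G'-G$ and $E=G'+G$, so that $D\cdot E=0$. By \eqref{eq:rho}, the entries of $D$ lie in $\phi^{-Ne}\bar\nn$. The last entry of $E$ lies in $2\sqrt\eps+\phi^{-Ne}\bar\nn$, so a finite geometric series gives it an inverse in $\phi^{-N^2e}\bar A$. Let $w$ be the vector whose last entry is this inverse and whose other entries are zero. The matrix $X=Dw^T-wD^T$ is skew-symmetric and satisfies $XE=D$. With $M=(N^2+N)e$ and a suitable $c_2$,
\begin{equation}\label{eq:poles}
\phi^MX\text{ has entries in }\bar\nn,\qquad \phi^MG\text{ has entries in }\bar A_{k+c_2}.
\end{equation}
For any skew-symmetric matrix $Y$ with entries in $\nn A_\phi$, the Cayley transform
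$$O(Y)=(1-Y)^{-1}(1+Y)=1+2(Y+Y^2+\dots+Y^{N-1})$$
satisfies $O(Y)^TO(Y)=1$. The equation $XE=D$ says that $G'=O(X)G$.

\emph{Step 3: truncating the rotation.} The quotient $\bar\nn/\phi^{(N+1)M}\bar\nn$ is a finitely generated module over $A/\phi^{(N+1)M}A$, so it is finite dimensional. It is therefore spanned by $\bar\nn\cap\bar A_{c_3}$ for some $c_3$. Reducing the entries of $\phi^MX$ above the diagonal, we obtain a skew-symmetric $Y$ such that
$$\phi^MY\text{ has entries in }\bar\nn\cap\bar A_{c_3},\qquad X-Y\text{ has entries in }\phi^{NM}\bar A.$$
For $1\le j<N$, the matrix $X^j-Y^j=\sum_{i=0}^{j-1}X^i(X-Y)Y^{j-1-i}$ then has entries in $\phi^M\bar A$. By \eqref{eq:poles}, the vector
$$G''=O(Y)G=G'+\bigl(O(Y)-O(X)\bigr)G$$
has entries in $\bar A$, and $\|G''\|^2=l+\eps$. Moreover $\phi^{NM}G''=\bigl(\phi^{(N-1)M}O(Y)\bigr)(\phi^MG)$ has entries in $\bar A_{k+c_4}$ for some $c_4$.

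\emph{Step 4: returning to $I$.} Let $b_1,\dots,b_s$ be a graded basis of the preimage of $\phi^{NM}\bar A$ in $\RR[\xx]$. In $\bar A$ we have $b_i=\phi^{NM}a_i$, with $a_i\in\bar A_{c_5}$ for some $c_5$. If $a\in\bar A$ and $\phi^{NM}a\in\bar A_d$, then $\phi^{NM}a=\sum p_ib_i$ with $p_i\in\RR[\xx]_d$. Since $\phi$ is a unit in $A_\phi$, it follows that $a=\sum p_ia_i\in\bar A_{d+c_5}$. Thus $G''$ is represented by a vector $g''$ of polynomials of degree at most $k+c_4+c_5$.

The kernel of $A\to\bar A$ is a finitely generated ideal killed by a power of $\phi$, so it is finite dimensional. It lies in $\nn$ because $\phi$ is a nonzerodivisor in $B$. Hence it lies in the image of $J_{\le2c_6}$ for some $c_6\ge 1$, and in $\RR[\xx]$ we get
$$l+\eps=\|g''\|^2+h+f,\qquad h\in J_{\le2c_6},\quad f\in S.$$
This identity forces $\deg f\le2(k+c_4+c_5+c_6)$. Lemma~\ref{lem:support} applied to $f$ and Lemma~\ref{lem:eps} applied to $h$ now give $l+2\eps\in\Sigma_{k+c}(I)$, for a constant $c$ depending only on $I$.
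\end{proof}

\subsection{Moment relaxations and zeros at infinity}

Call a linear functional $L$ on $\RR[\xx]_{2k}$ \emph{$k$-positive for $I$} if it vanishes on $I_{\le2k}$ and $L(p^2)\ge0$ for all $p\in\RR[\xx]_k$. The $k$-th moment relaxation of $I$ is the projected spectrahedron
$$Q_k(I)=\{(L(x_1),\dots,L(x_n)) : L\text{ is $k$-positive for }I,\ L(1)=1\}.$$
One always has $\cl(Q_k(I))\subseteq\THB_k(I)$, with equality if $I$ is real radical \cite[Section 2]{GPT}.

Let $I^h\subseteq\RR[x_0,\xx]$ be the homogenization of $I$. The \emph{real zeros at infinity} of $I$ are the real projective zeros of $I^h$ with $x_0=0$. We identify $\RR[\xx]_{2k}$ with the space of forms of degree $2k$ in $\RR[x_0,\xx]$. Then $I_{\le2k}$ becomes the degree $2k$ part of $I^h$.

Let $L$ be a functional on this space that is nonnegative on squares. Call a form $f$ of degree at most $2k$ \emph{null} if $L$ vanishes on all multiples of $f$ of degree $2k$. For forms $f_j$ of a common degree $d\le k$,
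\begin{equation}\label{eq:null}
\text{if $\textstyle\sum f_j^2$ is null, then every $f_j$ is null.}
\end{equation}
Indeed, $L((f_j\mu)^2)=0$ for each monomial $\mu$ of degree $k-d$. By the Cauchy--Schwarz inequality, $L(f_j\mu\mu')=0$ for each monomial $\mu'$ of degree $k$.

\begin{lemma}\label{lem:homog}
Let $H\subseteq\RR[x_0,\xx]$ be a homogeneous ideal, and let $H'$ be generated by the forms that vanish on all real projective zeros of $H$. For all large $k$, every functional on forms of degree $2k$ that is nonnegative on squares and vanishes on $H$ also vanishes on $H'$.
\end{lemma}

\begin{proof}
Let $f$ belong to a finite set of homogeneous generators of $H'$, and let $0\le i\le n$. Apply the Real Nullstellensatz in the chart $x_i=1$, homogenize, and multiply by a large even power of $x_i$. This gives
$$(x_i^af^e)^2+\sum_jp_j^2\in H,$$
where the $p_j$ are forms of the same degree as $x_i^af^e$. Fix $b$ with $2^b\ge\max\{a,e\}$. Let $k$ exceed the degree of $(x_if)^{2^b}$ for each of the finitely many pairs $(f,i)$. By \eqref{eq:null}, the form $x_i^af^e$ is null, and so is its multiple $(x_if)^{2^b}$. Applying \eqref{eq:null} $b$ more times shows that $x_if$ is null. Since this holds for all $i$ and $\deg f<2k$, the form $f$ is null.
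\end{proof}

\begin{theorem}\label{thm:moment}
For every ideal $I$ there is a constant $c$ such that the following hold for all $k\ge c$.
\begin{enumerate}
\item $Q_{k+1}(I)\subseteq Q_k(J)$.
\item If $I$ has no real zeros at infinity, then $h+\eps\in\Sigma_k(I)$ for all $h\in J_{\le2k}$ and $\eps>0$. In particular $\THB_k(I)=\THB_k(J)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H=I^h$. For $h\in J_{\le2k}$, the homogenization of $h$ to degree $2k+2$ is divisible by $x_0$ and vanishes on $\V_\RR(I)$, so it lies in $H'$. By Lemma~\ref{lem:homog}, for large $k$ a functional that is $(k+1)$-positive for $I$ restricts to one that is $k$-positive for $J$. This proves the first claim.

Now suppose that $I$ has no real zeros at infinity, and let $L$ be $k$-positive for $I$ with $k$ large. The homogenization of $h\in J_{\le2k}$ to degree $2k$ already lies in $H'$, so $L(h)=0$. If $L(1)=0$, then $x_0^{2k}$ is null. By \eqref{eq:null}, whenever $x_0^j$ is null so is $x_0^{\lceil j/2\rceil}$, and hence $x_0$ is null. The ideal $H+\langle x_0\rangle$ has no real projective zeros, so Lemma~\ref{lem:homog} applied to it gives $L=0$.

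Thus $L(h+\eps)=\eps L(1)>0$ for every nonzero $k$-positive $L$. If $h+\eps$ were outside the convex cone $\Sigma_k(I)\cap\RR[\xx]_{2k}$, the separation theorem would give a nonzero $k$-positive $L$ with $L(h+\eps)\le0$. So $h+\eps\in\Sigma_k(I)$, and the equality of theta bodies follows as in Theorem~\ref{thm:general}.
\end{proof}

\section{Computing an optimal function}\label{sec:lower}

In this section we find ideals for which the smallest $\Psi$ can be computed exactly. We need linear inequalities that first become certifiable at a prescribed level. We obtain them from a problem in one variable, and then place that problem in a surface on which nilpotents multiply the degree.

\subsection{A univariate example}\label{sec:univ}

Let $q=u^3(1-u)\in\RR[u]$. For $k\ge1$ define
$$\C_k=\{\sigma_0+q\sigma_1 : \sigma_0,\sigma_1\text{ are sums of squares},\ \deg\sigma_0\le2k,\ \deg(q\sigma_1)\le2k\}$$
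and $\eps_k=\inf\{\eps\in\RR : u+\eps\in\C_k\}$. Note that $\eps_1=\infty$.

\begin{lemma}\label{lem:univ}
The cones $\C_k$ are closed, $u+\eps_k\in\C_k$ for $k\ge2$, and $\eps_1>\eps_2>\eps_3>\dots>0$.
\end{lemma}

\begin{proof}
Both $\sigma_0$ and $q\sigma_1$ are nonnegative on $[0,1]$. Along a convergent sequence in $\C_k$ they are therefore bounded, and passing to a subsequence shows that $\C_k$ is closed. The identity
$$u+\tfrac18=8\left(u^2-\tfrac u2-\tfrac18\right)^2+8q$$
shows that $\eps_k<\infty$ for $k\ge2$. Evaluation at $0$ gives $\eps_k\ge0$, so the infimum is attained. If $u=\sigma_0+q\sigma_1$, then $\sigma_0(0)=0$ and the right side is divisible by $u^2$, which is absurd. Hence $\eps_k>0$.

Let $k\ge2$, $\eps=\eps_k$ and $v=u+\eps\in\C_k$. The polynomials $u^3=u^4+q$ and $1-u=(1-u)^2(1+u+u^2)+q$ lie in $\C_2$. So $v^2(1-u)$ and $v(1-u)^2$ lie in $\C_{k+1}$, as does their sum $(1+\eps)v(1-u)$. Therefore
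$$(1+\eps+3\eps^2)v-\eps^3=u^3+v^2(1-u)+v(1-u)+2\eps v^2\in\C_{k+1},$$
which gives $\eps_{k+1}<\eps_k$.
\end{proof}

\subsection{A singular surface}

Consider the polynomial
$$F=y^2-u^3(1-u)z^2\in\RR[u,y,z].$$
It is irreducible and changes sign, so $\langle F\rangle$ is real radical by the sign changing criterion \cite[Theorem 12.7.1]{Marshall}. The surface $F=0$ is singular along the whole $u$-axis. We embed it in $\RR^6$ using the surjective homomorphism
$$\pi:\RR[x_1,\dots,x_6]\to\RR[u,y,z],\qquad (x_1,\dots,x_6)\mapsto(u,\,y,\,z,\,uz,\,z^2,\,uz^2),$$
and set $J=\pi^{-1}\langle F\rangle$ and $I_m=\pi^{-1}\langle F^{2m}\rangle$.

\begin{theorem}\label{thm:surface}
For every $m\ge1$, the ideal $I_m$ has real radical $J$ and exponent $m$. For all $k\ge2$ and $K\geq 1$,
$$\THB_K(I_m)\subseteq\THB_k(J)\quad\text{if and only if}\quad K\ge2mk.$$
\end{theorem}

\begin{proof}
The ideal $J$ is real radical and contains $I_m$, and $h^{2m}\in I_m$ for all $h\in J$. So $\sqrt[\RR]{I_m}=J$ and the exponent is at most $m$. If the exponent were $j<m$, then $F^{2j}(1+pF^{2m-2j})\le0$ on $\RR^3$ for some polynomial $p$. This fails at points near the origin where $F\ne0$. The inclusion for $K\ge2mk$ now follows from Theorem~\ref{thm:general}.

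Suppose $K<2mk$. Using Lemma~\ref{lem:univ}, choose $\eta$ with $\eps_k<\eta<\eps_{k-1}$. We will show that
$$\pp=(0,0,0,0,1,-\eta)$$
lies in $\THB_K(I_m)$ and not in $\THB_k(J)$.

Write $u+\eps_k=\|a\|^2+q\|b\|^2$, where $a$ and $b$ are vectors over $\RR[u]$ of degrees at most $k$ and $k-2$. Then
$$\pi(x_6+\eps_kx_5)=z^2(u+\eps_k)\equiv\|za\|^2+\|yb\|^2 \mod F.$$
Since $zu^j=\pi(x_4x_1^{j-1})$ for $j\ge1$, all entries of $za$ and $yb$ lie in $\pi(\RR[\xx]_k)$. Hence $x_6+\eps_kx_5\in\Sigma_k(J)$. This polynomial is negative at $\pp$, so $\pp\notin\THB_k(J)$.

Now let $l=\lambda_0+\sum_{i=1}^6\lambda_ix_i$ be any linear polynomial in $\Sigma_K(I_m)$. Each $\pi(x_i)$ has degree at most one in $u$, so
$$\pi(l)\equiv\|g\|^2 \mod F^{2m}$$
for a vector $g$ over $\RR[u,y,z]$ with $\deg_ug\le K$. Grade $\RR[u,y,z]$ by the total degree in $y$ and $z$. Let $g_j$ and $l_j$ be the components of degree $j$ of the vector $g$ and of $\pi(l)$. Then $l_0=\lambda_0+\lambda_1u$, $l_2=(\lambda_5+\lambda_6u)z^2$, and $l_j=0$ for $j>2$. Since $F^{2m}$ is homogeneous of degree $4m$, we have exact identities
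\begin{equation}\label{eq:graded}
\sum_{i=0}^dg_i\cdot g_{d-i}=l_d\qquad(0\le d<4m).
\end{equation}
The case $d=0$ shows that $g_0$ is constant and $\lambda_0\ge0$.

We claim that $\deg_ug_1\le k-1$. Otherwise
$$\delta=\max_{1\le j<4m}\frac{\deg_ug_j}{j}\ge k,$$
where the zero vector has degree $-\infty$. Let $j$ be the largest index attaining this maximum. From $j\delta\le K<2mk\le2m\delta$ we get $j<2m$, so \eqref{eq:graded} applies with $d=2j$. The term $\|g_j\|^2$ has degree exactly $2j\delta$ in $u$, because leading coefficients of real squares cannot cancel. Every other term has the form $g_i\cdot g_{2j-i}$ with $0\le i<j$. Here $\deg_ug_i\le i\delta$, and $\deg_ug_{2j-i}<(2j-i)\delta$ by the choice of $j$. Hence $\deg_ul_{2j}=2j\delta\ge2$. This contradicts $\deg_u\pi(l)\le1$ and proves the claim.

Next we reduce modulo the homogeneous ideal $\langle F\rangle$. Suppose that $g_d\not\equiv0$ for some $d\ge2$, and take $d$ maximal. The component of degree $2d$ of $\pi(l)\equiv\|g\|^2$ reads $\|g_d\|^2\equiv0$, which is impossible because $\langle F\rangle$ is real radical. So $g_2\equiv0$, and therefore $l_2\equiv\|g_1\|^2$. Write $g_1=za'+yb'$ with vectors $a',b'$ over $\RR[u]$. Remainders of degree at most one in $y$ modulo $F$ are unique, so comparing coefficients of $z^2$ gives
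$$\lambda_5+\lambda_6u=\|a'\|^2+q\|b'\|^2.$$
By the claim, $\|a'\|^2$ has degree at most $2k-2$, and then so does $q\|b'\|^2$. Thus $\lambda_5+\lambda_6u\in\C_{k-1}$. It follows that $\lambda_5\ge0$, and that $\lambda_5/\lambda_6\ge\eps_{k-1}>\eta$ if $\lambda_6>0$. In all cases $l(\pp)=\lambda_0+\lambda_5-\eta\lambda_6\ge0$, so $\pp\in\THB_K(I_m)$.
\end{proof}

\section{More Examples and Applications}\label{sec:more}

\subsection{A compact curve}

Theorem~\ref{thm:moment} might suggest that on a compact variety the loss disappears for large $k$, or at least becomes independent of the equations. Neither is true. A complex component with no real affine points can delay the hierarchy by any prescribed number of levels.

We start from the curve $y^2=q(u)$, which appears in \cite[Section 4]{GT} as an example without finite convergence. Let $\xx=(x_1,x_2,x_3)$, and let $P$ be the kernel of
$$\RR[\xx]\to\RR[u,y]/\langle y^2-q\rangle,\qquad (x_1,x_2,x_3)\mapsto(u,u^2,y).$$
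By the sign changing criterion $P$ is real radical, and its real variety is a compact curve. For an integer $s\ge0$, define ideals of $\RR[\xx,t]$ by
$$J=\langle P,t\rangle,\qquad I^{(s)}=\bigl(1+t^2(1+\|\xx\|^2)^s\bigr)\,J.$$

\begin{theorem}\label{thm:curve}
Each $I^{(s)}$ has real radical $J$ and exponent one. For all $k\ge2$,
$$\THB_{k+s}(I^{(s)})\not\subseteq\THB_k(J)\qquad\text{and}\qquad Q_k(I^{(0)})\not\subseteq\cl(Q_k(J)).$$
\end{theorem}

\begin{proof}
For $h\in J$ we have $-h^2\equiv h^2t^2(1+\|\xx\|^2)^s \bmod I^{(s)}$, which gives the first assertion.

We next show that $\THB_k(J)\subsetneq\THB_{k-1}(J)$. Modulo $J$, the polynomials of degree at most $k$ are exactly the elements $a(u)+b(u)y$ with $\deg a\le2k$ and $\deg b\le2k-2$. Hence $x_1+\eps_{2k}\in\Sigma_k(J)$. Likewise, if $\lambda_0+\lambda_1x_1+\lambda_2x_2+\lambda_3x_3+\lambda_4t\in\Sigma_{k-1}(J)$, then $\lambda_0+\lambda_1u+\lambda_2u^2\in\C_{2k-2}$. By Lemma~\ref{lem:univ} there is a functional $\ell$ that is nonnegative on $\C_{2k-2}$ and negative at $u+\eps_{2k}$. After adding a small positive multiple of evaluation at $0$ and rescaling, we may assume $\ell(1)=1$. Then $(\ell(u),\ell(u^2),0,0)$ lies in $\THB_{k-1}(J)\setminus\THB_k(J)$.

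Since $\cl(Q_j(J))=\THB_j(J)$ for all $j$, it now suffices to prove
\begin{equation}\label{eq:delay}
\THB_{k-1}(J)\subseteq\THB_{k+s}(I^{(s)})\qquad\text{and}\qquad Q_{k-1}(J)\subseteq\cl(Q_k(I^{(0)})).
\end{equation}

Let $l\equiv\|g\|^2 \bmod I^{(s)}$ be linear, with $\deg g\le k+s$, and put $a(\xx)=g(\xx,0)$. Suppose $d=\deg a\ge k$. Choose $\xi\in\RR^3$ at which the leading form $a_d$ of $a$ is nonzero. For real $\tau\to\infty$, evaluate at the complex zeros
$$\xx=\tau\xi,\qquad t=\sqrt{-1}\,(1+\tau^2\|\xi\|^2)^{-s/2}$$
of $I^{(s)}$. A monomial of $g$ containing $t^j$ with $j\ge1$ is $O(\tau^{k+s-j-js})$, and so $O(\tau^{k-1})$. Hence $g\cdot g=\|a_d(\xi)\|^2\tau^{2d}+O(\tau^{2d-1})$, while $l=O(\tau)$. This contradiction shows $\deg a\le k-1$. Since $l\equiv\|a\|^2 \bmod J$, we get $l\in\Sigma_{k-1}(J)$, which proves the first inclusion in \eqref{eq:delay}.

A point of $Q_{k-1}(J)$ has last coordinate zero and comes from a functional $L$ that is $(k-1)$-positive for $P$, with $L(1)=1$. Mixing $L$ with an arbitrarily small multiple of an average of evaluations at points of $\V_\RR(P)$, we may assume $L(p^2)>0$ for all $p\in\RR[\xx]_{k-1}\setminus P$. Extend $L$ linearly to $\RR[\xx]_{2k}$ so that it vanishes on $P_{\le2k}$. Let $\Lambda(p)$ be the integral over the unit sphere of the degree $2k$ part of $p$, and set $L_\gamma=L+\gamma\Lambda$.

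Write $\RR[\xx]_k=P_{\le k-1}\oplus U\oplus W$, where $U\subseteq\RR[\xx]_{k-1}$ and $W$ is the space of forms of degree $k$. The bilinear form $(p,p')\mapsto L_\gamma(pp')$ has $P_{\le k-1}$ in its kernel and is positive definite on $U$. The term $\gamma\Lambda$ affects only the block $W\times W$, where it adds $\gamma$ times a positive definite form. So for large $\gamma$ the functional $L_\gamma$ is nonnegative on squares. An element of $I^{(0)}$ of degree at most $2k$ has the form $(1+t^2)h$ with $h\in J_{\le2k-2}$. Its restriction to $t=0$ lies in $P_{\le2k-2}$, on which $L_\gamma$ vanishes. Thus $p\mapsto L_\gamma(p(\xx,0))$ is $k$-positive for $I^{(0)}$ and gives the same point as $L$. This proves the second inclusion in \eqref{eq:delay}.
\end{proof}

Thus the constant in Theorem~\ref{thm:compact}, and in the curve case of Theorem~\ref{thm:smooth}, cannot be bounded in terms of $J$ and the exponent, even for large $k$. The extra level in the first part of Theorem~\ref{thm:moment} is necessary, and the hypothesis of its second part cannot be weakened to compactness.

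\subsection{Duality gaps and polynomial optimization}

For real radical ideals, theta bodies and moment relaxations agree up to closure. For other ideals, the levels at which they reach the same accuracy can differ by an arbitrarily large factor.

\begin{corollary}
Let $I_m$ be the ideal of Theorem~\ref{thm:surface}. For all large $k$, the inclusion $\THB_K(I_m)\subseteq\cl(Q_k(I_m))$ requires $K\ge2m(k-1)$. In particular $\cl(Q_k(I_m))\ne\THB_k(I_m)$ for all large $k$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:moment}, $\cl(Q_k(I_m))\subseteq\THB_{k-1}(\sqrt[\RR]{I_m})$ for large $k$. Now apply Theorem~\ref{thm:surface}.
\end{proof}

Several of our certificates apply to polynomials of any degree, so they also compare lower bounds in polynomial optimization. For $f\in\RR[\xx]_{2k}$ let $f_k(I)=\sup\{\lambda\in\RR : f-\lambda\in\Sigma_k(I)\}$.

\begin{corollary}
Let $I$ have real radical $J$ and exponent $m$. There is a constant $c$ such that for all $k\geq 1$ and all $f\in\RR[\xx]_{2k}$,
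$$f_k(I)\le f_k(J)\le f_{2mk+c}(I).$$
If $\V_\RR(I)$ is compact, then $f_k(J)\le f_{k+c}(I)$. If $I$ has no real zeros at infinity, then $f_k(I)=f_k(J)$ for $k\ge c$.
\end{corollary}

\begin{proof}
The first inequality holds because $I\subseteq J$. If $f-\lambda\in\Sigma_k(J)$, then $f-\lambda=\|g\|^2+h$ with $\deg g\le k$ and $h\in J_{\le2k}$. Apply Lemma~\ref{lem:eps}, Theorem~\ref{thm:compact} or Theorem~\ref{thm:moment} to $h$, and let $\eps\to0$.
\end{proof}

In particular, on a compact variety an error of the form $(\gamma+o(1))k^{-\alpha}$ for one defining ideal gives the same $\gamma$ and $\alpha$ for every other defining ideal.

All of these results concern the dependence on the level $k$. We have not estimated the constants $c$ in terms of the number of variables and the degrees of the equations. When $\V_\RR(I)$ is empty, that is the problem of degree bounds in the Real Nullstellensatz.

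\end{document}
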